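# The price of model error and short trajectories for policy gradients in linearly-solvable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In linearly-solvable MDPs, the natural policy gradient follows from a compatible approximation to the cost-to-go, given an exact model and long trajectories. We determine exactly how much is lost in the worst case when either is missing. The data come from a single policy whose relaxation time has a known bound $\tau$. The loss is the factor by which the squared error, in the Fisher metric, exceeds that of the compatible approximation.

With relative model error $\eta$, the best factor is $(1+(\tau+2)\eta^2)/(1+\eta^2)^2$ until $\eta^2$ reaches $\tau/(\tau+2)$. From there on it is optimal to discard the model and use least squares. With an exact model and trajectories of length $H\ll\tau$, the best factor is about $\tau/H$. It is about $(2\tau/H)^2$ for methods that see only the Bellman error and its gradient. The upper bounds assume exact expectations. The lower bounds hold for every estimator whose sample size is small relative to the square root of the number of states. We also find the exact price of model error for diffusions observed through their features, costs and model predictions.

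## 1 Introduction

A compatible function approximator leaves the policy gradient unchanged [12]. Todorov [15] showed that in linearly-solvable MDPs (LMDPs) such an approximator can be built from state features alone. He observed that the ordinary least-squares fit is not compatible, and corrected it using the expected next feature vector, which a model must supply. He also proposed a Gauss-Newton method for the Bellman error, and tested both methods on short trajectories started from the stationary distribution. This leaves open whether a better construction could do without the model, how accurate the model must be, and what short trajectories can achieve.

The closest earlier results concern value estimation, mostly in a weighted $L^2$ norm. Tsitsiklis and Van Roy [16] bounded the approximation factor of temporal differences. Mou, Pananjady and Wainwright [8] proved it optimal up to constants for independently sampled transitions. Multi-step, off-policy and residual methods are studied in [6, 2, 10]. In that norm, long on-policy trajectories bring the factor to 1 without a model. Policy gradients are instead governed by a Dirichlet-type norm, as shown by Ollivier [9], who also proved that temporal differences minimize such a norm for reversible chains. Upper bounds on the gradient error caused by a wrong model appear in [1, 5].

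Here we give matching upper and lower bounds, including the constants, without assuming reversibility. Each of the three estimators discussed in [15] (compatible, least-squares and Gauss-Newton) turns out to be minimax optimal for the information it uses. The intermediate cases require new estimators, which we construct. Discrete problems are treated first and diffusions second.

## 2 Discrete problems

We recall what is needed from [15], define what it means for a bound to be exact, and then treat model error and trajectory length in turn.

### 2.1 Background on LMDPs

An LMDP on a finite state space has a state cost $q(x)$ and irreducible passive dynamics $p(x'|x)$. Let $\mathbf f(x)\in\mathbb R^n$ be features that are linearly independent modulo constants. The policy with weights $\mathbf w$ and its cost per step are

$$\pi(x'|x)\propto p(x'|x)\exp(-\mathbf w^{\mathsf T}\mathbf f(x')),\qquad \ell(x)=q(x)+D_{\rm KL}(\pi(\cdot|x)\,\|\,p(\cdot|x)).\tag{1}$$

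Write $\mu$ for its stationary distribution, $c$ for its average cost, $v$ for its differential cost-to-go, and $\Pi\phi(x)=\sum_{x'}\pi(x'|x)\phi(x')$. A stationary trajectory is denoted $X_0,X_1,\dots$

We identify functions that differ by a constant. The covariance under $\mu$ is then an inner product $\langle\cdot,\cdot\rangle$, and the Bellman equation reads $v-\Pi v=\ell$. Throughout Section 2 we assume that for a known $\rho\in(0,1)$,

$$\|\Pi\phi\|\le\rho\|\phi\|\quad\text{for all }\phi.\tag{2}$$

Thus $v=\sum_{k\ge0}\Pi^k\ell$. We call $\tau\triangleq\rho^2/(1-\rho^2)$ the relaxation time. The Fisher inner product is the average conditional covariance of one transition:

$$\langle\phi,\psi\rangle_G\triangleq\langle\phi,\psi\rangle-\langle\Pi\phi,\Pi\psi\rangle.\tag{3}$$

Condition (2) is equivalent to $\|\Pi\phi\|^2\le\tau\|\phi\|_G^2$. In this notation, Theorems 2–4 of [15] say that

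$$\nabla_{\mathbf w}c=-\langle\mathbf f,v-\mathbf w^{\mathsf T}\mathbf f\rangle_G,\qquad G=\langle\mathbf f,\mathbf f^{\mathsf T}\rangle_G,\qquad G^{-1}\nabla_{\mathbf w}c=\mathbf w-\mathbf r.\tag{4}$$

Here $G$ is the Fisher information, and the compatible approximation $\mathbf r^{\mathsf T}\mathbf f$ is the $G$-orthogonal projection of $v$ on the features. It is computed in [15] using the auxiliary features $\mathbf g\triangleq\mathbf f-\Pi\mathbf f$.

### 2.2 Measuring the quality of an estimate

We judge an estimate $\widehat{\mathbf r}$ by its *ratio* $R$, and the features by their *alignment* $\kappa$:

$$R\triangleq\frac{\|v-\widehat{\mathbf r}^{\mathsf T}\mathbf f\|_G^2}{\|v-\mathbf r^{\mathsf T}\mathbf f\|_G^2},\qquad \kappa\triangleq\frac{\|(\mathbf r-\mathbf w)^{\mathsf T}\mathbf f\|_G}{\|v-\mathbf w^{\mathsf T}\mathbf f\|_G}.\tag{5}$$

Inequalities involving these quantities are understood with the denominators multiplied out. The alignment is the cosine of the angle between the feature space and the natural gradient of a tabular policy. We call $\widehat{\mathbf r}$ *improving* if $(\widehat{\mathbf r}-\mathbf w)^{\mathsf T}\nabla_{\mathbf w}c<0$.

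Near an optimal policy, $R$ is a ratio of excess costs. To see this, suppose $\mathbf w^{\mathsf T}\mathbf f$ is the optimal cost-to-go for a state cost $q_0$, and let $q=q_0+\delta q_1$. The optimal cost-to-go $v^*$ satisfies $c^*+v^*=q-\log\sum p\,e^{-v^*}$. It is analytic in $\delta$, because $e^{-v^*}$ is a Perron eigenvector, and differentiating the equation gives $v^*=v+O(\delta^2)$. The same equation shows that the excess cost of any policy is its stationary average of $D_{\rm KL}(\pi\|\pi^*)$. Expanding this divergence, for $\widehat{\mathbf r}=\mathbf w+O(\delta)$ we have

$$c(\widehat{\mathbf r})-c^*=\tfrac12\|v-\widehat{\mathbf r}^{\mathsf T}\mathbf f\|_G^2+O(\delta^3).\tag{6}$$

The data consist of independent stationary trajectories of the current policy, with lengths fixed in advance. An *observation scheme* specifies the allowed lengths and the functions recorded at each visited state. The cost $\ell$ is always recorded.

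**Definition.** A scheme has *threshold* $s\in(0,1)$ if both of the following hold.

**(A)** There is a procedure that uses only the known bounds and exact covariances of the recorded quantities, and that on every admissible problem has $R\le1/(1-s^2)$ and is improving whenever $\kappa>s$.

**(B)** For every $s'\in(0,s)$ there is a $K$ with the following property. For every $M$ there is a distribution over admissible problems with $KM$ states, one feature, $\mathbf w=0$ and $s'<\kappa<1$, on which every randomized estimator using $N$ sampled states satisfies

$$\mathbb E R\ge\frac{1-N^2/(2M)}{1-s'^2},\qquad \Pr(\text{improving})\le\frac12+\frac{N^2}{4M}.\tag{7}$$

This holds even if the estimator sees the names of the visited states and knows the recorded functions on the whole state space.

Thus descent is guaranteed above the threshold. Below it, on large problems, no method is guaranteed to do appreciably better than a coin toss.

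### 2.3 Two lemmas

The upper bounds rest on a variant of the arguments in [4, 16].

**Lemma 1.** *Let $b(\phi,\psi)$ be bilinear, with $\phi$ in the span of the features and $\psi$ arbitrary. Suppose that for some $s<1$,*

$$|\langle\phi,\psi\rangle_G-b(\phi,\psi)|\le s\|\phi\|_G\|\psi\|_G.\tag{8}$$

*Then $b(\mathbf f,v-\widehat{\mathbf r}^{\mathsf T}\mathbf f)=0$ has a unique solution. It has $R\le1/(1-s^2)$, and it is improving if $\kappa>s$.*

**Proof:** The system is nonsingular because $b(\phi,\phi)\ge(1-s)\|\phi\|_G^2$. Put

$$\widehat\varepsilon=v-\widehat{\mathbf r}^{\mathsf T}\mathbf f,\qquad\varepsilon=v-\mathbf r^{\mathsf T}\mathbf f,\qquad\phi=\widehat\varepsilon-\varepsilon.$$

Since $\varepsilon$ is $G$-orthogonal to the features and $b(\phi,\widehat\varepsilon)=0$, we have $\|\phi\|_G^2=\langle\phi,\widehat\varepsilon\rangle_G\le s\|\phi\|_G\|\widehat\varepsilon\|_G$. Combined with $\|\widehat\varepsilon\|_G^2=\|\varepsilon\|_G^2+\|\phi\|_G^2$, this gives the bound on $R$, and also $\|\phi\|_G\le s\|\varepsilon\|_G/\sqrt{1-s^2}$.

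Let $h=(\mathbf r-\mathbf w)^{\mathsf T}\mathbf f$. If $\kappa>s$, then $\|h\|_G>s\|\varepsilon\|_G/\sqrt{1-s^2}\ge\|\phi\|_G$. By (4) the directional derivative is $-\langle h-\phi,h\rangle_G$, which is negative. ∎

For the lower bounds we hide the sign of the cost. State names are handled by a birthday argument, as in [8].

**Lemma 2.** *Consider an admissible problem with $K$ states, uniform $\mu$, one feature, $\mathbf w=0$ and $s'<\kappa<1$. Suppose the law of the record along any allowed trajectory is unchanged when $q$ is replaced by $-q$. Then the conclusion of (B) holds for this $s'$.*

**Proof:** Attach to the state a tag in $\{1,\dots,M\}$, drawn independently and uniformly at every step. This preserves (2), $v$, and all inner products between functions of the original state.

Each possible record value is taken by the same number of states under both signs, because $\mu$ is uniform. Fix $KM$ names and a table assigning record values to them with these multiplicities. Draw the sign uniformly, and then draw a uniform bijection from states to names that agrees with the table.

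The $N$ sampled tags are distinct with probability at least $1-N^2/(2M)$, independently of the sign and the record. On that event, given the record, the names are drawn uniformly without replacement from their classes in the table. Hence $\widehat r$ is conditionally independent of the sign. The gradient changes with the sign, so $\widehat r$ is improving with conditional probability at most $1/2$. Furthermore,

$$\tfrac12\|v-\widehat rf\|_G^2+\tfrac12\|{-v}-\widehat rf\|_G^2\ge\|v\|_G^2=\frac{\|v-rf\|_G^2}{1-\kappa^2}.$$

This proves (7). ∎

### 2.4 Compatible approximation with an imperfect model

Suppose a model predicts the next feature vector to be $\mathbf m(x)$. We say that it has error at most $\eta$ if

$$\|\mathbf d^{\mathsf T}(\mathbf m-\Pi\mathbf f)\|\le\eta\,\|\mathbf d^{\mathsf T}\mathbf f\|_G\quad\text{for all }\mathbf d.\tag{9}$$

Equivalently, for every combination of features, the variance of the one-step prediction error is at most $1+\eta^2$ times the smallest possible. Having no model corresponds to $\eta=\infty$. The case $\eta=0$ is solved in [15], so let $\eta>0$. We record $(\ell,\mathbf f,\mathbf m)$ along trajectories of the true system, with no limit on their length. We derive the estimator and the hard problem first, and collect the results in Theorem 1.

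**The estimator.** Compatibility requires the approximation error at $X_1$ to be uncorrelated with $\mathbf f(X_1)-\Pi\mathbf f(X_0)$. Least squares requires it to be uncorrelated with $\mathbf f(X_1)$. We use $\mathbf f(X_1)-\lambda\mathbf m(X_0)$, an interpolation reminiscent of Theil's $k$-class estimators [14]. Define

$$\nu\triangleq\min\Big(\eta^2,\frac{\tau}{\tau+2}\Big),\quad\Delta\triangleq1+(\tau+2)\nu,\quad\lambda\triangleq\frac{\tau-(\tau+2)\nu}{\tau-\nu},\quad s^2\triangleq\frac{\nu(\tau-\nu)}{\Delta}.\tag{10}$$

For $\phi=\mathbf d^{\mathsf T}\mathbf f$, let

$$b(\phi,\psi)\triangleq\frac{1+\nu}{\Delta}\Big(\langle\phi,\psi\rangle-\lambda\langle\mathbf d^{\mathsf T}\mathbf m,\Pi\psi\rangle\Big).$$

To verify (8), define an operator $T$ by $\langle\phi,T\psi\rangle_G=\langle\Pi\phi,\Pi\psi\rangle$ on all functions. It is self-adjoint for the Fisher product, its spectrum lies in $[0,\tau]$, and $\langle\phi,\psi\rangle=\langle\phi,(I+T)\psi\rangle_G$. Put

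$$t\triangleq1-\frac{(1+\nu)\lambda}{\Delta}=\frac{\nu(1+\tau)^2}{\Delta(\tau-\nu)}\in(0,1],\qquad\chi(y)\triangleq1-\frac{1+\nu}{\Delta}\big(1+(1-\lambda)y\big).$$

With $\xi=\mathbf d^{\mathsf T}(\mathbf m-\Pi\mathbf f)$ we have

$$\langle\phi,\psi\rangle_G-b(\phi,\psi)=\langle\phi,\chi(T)\psi\rangle_G+(1-t)\langle\xi,\Pi\psi\rangle.\tag{11}$$

Either $\nu=\eta^2$, or else $\lambda=0$ and $t=1$. In both cases the magnitude of (11) is at most

$$\|\phi\|_G\Big(\|\chi(T)\psi\|_G+(1-t)\sqrt\nu\,\|\Pi\psi\|\Big).$$

By convexity of the square, with weights $t$ and $1-t$, the squared bracket is at most $\langle\psi,F(T)\psi\rangle_G$, where

$$F(y)\triangleq\chi(y)^2/t+(1-t)\nu y.$$

Substitution gives $\chi(0)=\nu(1+\tau)/\Delta$ and $\chi(\tau)=-\nu t$. Therefore

$$F(0)=\frac{\nu(\tau-\nu)}{\Delta}=s^2,\qquad F(\tau)=\nu\big(\tau-t(\tau-\nu)\big)=\nu\,\frac{\tau\Delta-\nu(1+\tau)^2}{\Delta}=s^2.$$

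Since $F$ is convex, $F\le s^2$ on $[0,\tau]$. This proves (8).

**The hard problem.** We construct a system whose feature and cost look like two independent white noises, while a hidden variable predicts both. That a hidden state can predict an apparently white process is familiar in econometrics [7]. A related obstruction makes the Bellman error unlearnable from features alone [3, 11]. What is needed here is an example that attains the constant in (10).

Begin with $x\in\mathbb R^3$ and $\mu=\mathcal N(0,I)$. Take positive $\alpha,\beta,\gamma$ with $\alpha^2+\beta^2+\gamma^2=1$, and generate a transition *backwards*. Draw $x'\sim\mu$, draw independent standard normals $x_1,x_2$, and set

$$x_3=\alpha x_1'-\beta x_2'+\gamma x_3'.\tag{12}$$

Then $x\sim\mu$. Let $Q$ be the conditional law of $x'$ given $x$, whose mean is $(\alpha,-\beta,\gamma)x_3$. The passive dynamics follow $Q$ with probability $\rho$, and otherwise draw a new state from $\mu$. Hence (2) holds at $\mathbf w=0$.

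Take $f=x_1$, $q=x_2$ and $m=0$. With $\zeta\triangleq\rho\beta/(1-\rho\gamma)$ we obtain

$$\Pi f=\rho\alpha x_3,\qquad v=x_2-\zeta x_3,\qquad\Pi v=-\zeta x_3,$$

$$\|f\|_G^2=1-\rho^2\alpha^2,\qquad\|v\|_G^2=1,\qquad\langle f,v\rangle_G=\rho\alpha\zeta.$$

Choose $\rho^2\alpha^2=\nu/(1+\nu)$, which gives $\alpha^2\le1/2$. Then the squared model error is $\nu$, and $\kappa^2=\nu\zeta^2$. Next choose $\gamma=\rho(1-\alpha^2)$, so that $\beta^2=(1-\alpha^2)(1-\rho\gamma)$. We find

$$\rho\gamma=\frac{\tau-\nu}{(1+\tau)(1+\nu)},\qquad\zeta^2=\frac{\rho\gamma}{1-\rho\gamma}=\frac{\tau-\nu}{\Delta}.$$

Thus $\kappa=s$.

To make the problem finite, split each axis into $2^j$ intervals of equal Gaussian probability, and let $E_j$ be conditional expectation on the resulting cells. Consider the Markov chain on cells with operator $\Pi_j=E_j\Pi E_j$, feature $E_jf$, cost $E_jq$ and prediction $m=0$. It has positive transition probabilities and a uniform stationary distribution, and it satisfies (2).

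By martingale convergence, $E_j\to I$ strongly. The series $v_j=\sum_k\Pi_j^kE_jq$ is dominated in norm by $\sum_k\rho^k$, so $v_j\to v$ in $L^2(\mu)$. The model error and the alignment therefore converge to their Gaussian values. Given $s'<s$, start from a slightly smaller $\nu$ and take $j$ large. Then (9) holds and $s'<\kappa<1$.

In the time reversal of this finite chain, the first two coordinates are drawn uniformly, independently of each other and of the current state. The feature and cost are consequently independent i.i.d. sequences along a trajectory of any length, and the cost is symmetric. So Lemma 2 applies, and we have proved

**Theorem 1.** *Assume (2) and (9) with known $\rho$ and $\eta\in(0,\infty]$. Recording $(\ell,\mathbf f,\mathbf m)$ along trajectories of unlimited length has the threshold $s$ in (10). The optimal worst-case ratio is*

$$\frac1{1-s^2}=\frac{1+(\tau+2)\nu}{(1+\nu)^2},\qquad\nu=\min\Big(\eta^2,\frac\tau{\tau+2}\Big).\tag{13}$$

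*It is attained as follows:*

1. form $\mathbf z=\mathbf f(X_1)-\lambda\mathbf m(X_0)$, with $\lambda$ from (10)
2. compute $A=\operatorname{Cov}(\mathbf z,\mathbf f(X_1))$ and $\mathbf k=\sum_{j\ge1}\operatorname{Cov}(\mathbf z,\ell(X_j))$
3. solve $A\widehat{\mathbf r}=\mathbf k$, and use $\mathbf w-\widehat{\mathbf r}$ as the natural gradient

The ratio stays bounded as $\tau$ grows exactly when $\eta^2=O(1/\tau)$. Once $\eta^2\ge\tau/(\tau+2)$ we have $\lambda=0$, so the least-squares fit is optimal, with

$$s=\frac{\tau}{\tau+2},\qquad\frac1{1-s^2}=\frac{(\tau+2)^2}{4(\tau+1)}.$$

Its incompatibility, noted in [15], therefore cannot be reduced in the worst case without a model. A model known only to be within a factor 2 of the best prediction variance does not help either.

Shrinking the prediction matters even for accurate models. If $\Pi f=\rho f$ and $m=f/\rho$, then $\eta^2=1/\tau$, and using $\lambda=1$ gives the singular equation $A=0$. At the same error level, (13) is below 2.

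### 2.5 Short trajectories and the Gauss-Newton method

Now let the auxiliary features $\mathbf g$ be exact, but let each trajectory contain at most $H$ states. The Bellman error used in [15] is $e=\mathbf w^{\mathsf T}\mathbf g-\ell$, and its gradient is $\mathbf g$. Recording these two quantities is thus the same as recording $(\ell,\mathbf g)$. The compatible procedure uses $\mathbf f$ as well. We compare the two schemes, writing

$$D\triangleq I-\Pi,\qquad a_k\triangleq1-\rho^{2(H-k)}\quad(0\le k\le H).\tag{14}$$

**Bellman errors only.** Let $s_1\triangleq2\rho^H/(1+\rho^{2H})$, and define the symmetric form

$$b_1(\phi,\psi)\triangleq\frac1{1+\rho^{2H}}\sum_{|k|<H}a_{|k|}\operatorname{Cov}\big(D\phi(X_0),D\psi(X_k)\big).$$

Negative lags are defined by stationarity. With $y=D\psi$,

$$\|\psi\|_G^2=\langle y,2\psi-y\rangle=\langle y,y\rangle+2\sum_{k\ge1}\langle y,\Pi^ky\rangle.$$

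Sz.-Nagy's theorem [13] states that for a Hilbert space contraction $S$ there is a unitary $U$ on a larger space with $\langle y,S^ky\rangle=\langle y,U^ky\rangle$ for all $k\ge0$. Apply it to $S=\Pi/\rho$. The spectral theorem then gives a finite nonnegative measure $\sigma$ with $\langle y,\Pi^ky\rangle=\rho^k\int\cos k\vartheta\,d\sigma$. Hence $\|\psi\|_G^2=\int P\,d\sigma$, where $P(\vartheta)=\sum_k\rho^{|k|}e^{ik\vartheta}>0$ is the Poisson kernel.

We use the classical Chebyshev approximation to this kernel. For $k\ge0$, the $k$-th Fourier coefficient of $P(\vartheta)(1-s_1\cos H\vartheta)$ is

$$\rho^k-\frac{s_1}2\big(\rho^{k+H}+\rho^{|k-H|}\big)=\frac{\rho^k-\rho^{H+|k-H|}}{1+\rho^{2H}}.$$

This equals $a_k\rho^k/(1+\rho^{2H})$ for $k<H$, and vanishes otherwise. Therefore

$$\big|\|\psi\|_G^2-b_1(\psi,\psi)\big|=s_1\Big|\int P(\vartheta)\cos H\vartheta\,d\sigma\Big|\le s_1\|\psi\|_G^2.$$

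Because the form is symmetric, (8) follows with $s=s_1$.

**Both sets of features.** Define

$$b_2(\phi,\psi)\triangleq a_0\langle\phi,D\psi\rangle+\sum_{k=1}^{H-1}a_k\langle D\phi,\Pi^kD\psi\rangle.$$

The form $B(\phi,\psi)\triangleq\rho^2\langle\phi,\psi\rangle-\langle\Pi\phi,\Pi\psi\rangle$ is positive semidefinite by (2), and $\langle\cdot,\cdot\rangle_G=B+(1-\rho^2)\langle\cdot,\cdot\rangle$. Using $a_H=0$ and $a_k=\rho^2a_{k+1}+1-\rho^2$,

$$\begin{aligned}b_2(\phi,\psi)&=\sum_{k=0}^{H-1}\Big(a_k\langle\phi,\Pi^kD\psi\rangle-a_{k+1}\langle\Pi\phi,\Pi^{k+1}D\psi\rangle\Big)\\&=\sum_{k=0}^{H-1}\Big(a_{k+1}B(\phi,\Pi^kD\psi)+(1-\rho^2)\langle\phi,\Pi^kD\psi\rangle\Big).\end{aligned}$$

Summation by parts yields

$$\langle\phi,\psi\rangle_G-b_2(\phi,\psi)=B(\phi,\bar\psi)+(1-\rho^2)\langle\phi,\Pi^H\psi\rangle,\tag{15}$$

$$\bar\psi\triangleq\rho^{2H-2}\psi+(1-\rho^2)\sum_{j=1}^{H-1}\rho^{2(H-1-j)}\Pi^j\psi.$$

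The weights in $\bar\psi$ are nonnegative and sum to 1. Put $n_j=\|\Pi^j\psi\|^2$, so that $B(\Pi^j\psi,\Pi^j\psi)=\rho^2n_j-n_{j+1}$. By convexity and telescoping,

$$B(\bar\psi,\bar\psi)\le\rho^{2H-2}(\rho^2n_0-n_1)+(1-\rho^2)(\rho^{2H-2}n_1-n_H).$$

Thus $B(\bar\psi,\bar\psi)+(1-\rho^2)n_H\le\rho^{2H}(n_0-n_1)=\rho^{2H}\|\psi\|_G^2$. Applying Cauchy-Schwarz to (15) gives (8) with $s=s_2\triangleq\rho^H$.

**The hard problems.** Let the state be a ring of $L$ signs $x_0,\dots,x_{L-1}$, with indices taken modulo $L$. With probability $\rho$ the ring rotates, $x_i'=x_{i+1}$, and otherwise it is redrawn uniformly. At $\mathbf w=0$ the distribution $\mu$ is uniform, $\Pi x_i=\rho x_{i+1}$, and $\langle\cdot,\cdot\rangle_G=(1-\rho^2)\langle\cdot,\cdot\rangle$. Take $q=x_0$, so that $v$ is proportional to $\sum_{k<L}\rho^kx_k$.

For the first scheme, take $L=2H$ and $f=\sum_{k\ge0}\rho^kx_{H+k}$. Then $g=x_H$, and

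$$\kappa=\frac{2\rho^H\sum_{k<H}\rho^{2k}}{\sum_{k<2H}\rho^{2k}}=s_1.$$

For the second scheme, take $L>2H$ and $f=\sum_{k=0}^{L-2H-1}\rho^kx_{H+k}$. Then $f$ and $g$ depend only on $x_H,\dots,x_{L-H}$, and

$$\kappa=\rho^H\sqrt{\frac{1-\rho^{2(L-2H)}}{1-\rho^{2L}}}\longrightarrow s_2\quad\text{as }L\to\infty.$$

In either case, condition on the times at which the ring is redrawn. The trajectory splits into independent pieces of at most $H$ states, each with a uniform initial state. Within a piece, the costs read only the initial signs $x_0,\dots,x_{H-1}$, while the recorded features read only the other signs. Negating the first group shows that $q$ and $-q$ produce the same law. Lemmas 1 and 2 now give

**Theorem 2.** *Assume (2) with known $\rho$, and let trajectories have at most $H\ge1$ states. Write $y=\ell-\widehat{\mathbf r}^{\mathsf T}\mathbf g$.*

*(i) Recording $(\ell,\mathbf g)$ has threshold $2\rho^H/(1+\rho^{2H})$ and optimal worst-case ratio $\big((1+\rho^{2H})/(1-\rho^{2H})\big)^2$. These are attained by solving*

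$$\sum_{|k|<H}a_{|k|}\operatorname{Cov}\big(\mathbf g(X_0),y(X_k)\big)=0.\tag{16}$$

*(ii) Recording $(\ell,\mathbf f,\mathbf g)$ has threshold $\rho^H$ and optimal worst-case ratio $1/(1-\rho^{2H})$. These are attained by solving*

$$a_0\operatorname{Cov}\big(\mathbf f(X_0),y(X_0)\big)+\sum_{k=1}^{H-1}a_k\operatorname{Cov}\big(\mathbf g(X_0),y(X_k)\big)=0.\tag{17}$$

For $H=1$, equation (16) minimizes the variance of $e+(\widehat{\mathbf r}-\mathbf w)^{\mathsf T}\mathbf g$. This is the undamped Gauss-Newton step of [15] with on-policy weights. Its worst-case ratio is exactly $(1+2\tau)^2$, and no other use of the same data has a better guarantee.

As $H\to\infty$, equation (17) becomes the compatibility condition. Its ratio equals the classical $L^2$ bound for $H$-step temporal differences [16]. Converting that bound to the Fisher norm would cost an additional factor $1+\tau$, which (17) avoids.

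### 2.6 Numerical values

The table evaluates the formulas at $\tau=50$, that is $\rho\approx0.99$. The length $H=20$ is comparable to that used in the experiments of [15].

| Information | Length | Optimal worst-case ratio |
|---|---|---|
| exact model | unlimited | 1 |
| model with $\eta^2=0.01$ | unlimited | 1.49 |
| model with $\eta^2=0.1$ | unlimited | 5.12 |
| no model (least squares) | unlimited | 13.3 |
| $\ell,\mathbf f,\mathbf g$ | 20 | 3.06 |
| $\ell,\mathbf g$ | 20 | 26.2 |
| $\ell,\mathbf g$ (Gauss-Newton) | 1 | 10201 |

## 3 Continuous problems

In continuous time the price of model error takes a simpler form, and it grows without bound.

### 3.1 Linearly-solvable diffusions with an imperfect model

After rescaling the control, the linearly-solvable diffusions of [15] and their policies can be written as

$$d\mathbf x=(\mathbf a(\mathbf x)+C(\mathbf x)\mathbf u)\,dt+C(\mathbf x)\,d\omega,\qquad\ell=q+\tfrac12|\mathbf u|^2,\qquad\mathbf u=-C^{\mathsf T}\nabla_{\mathbf x}(\mathbf w^{\mathsf T}\mathbf f).\tag{18}$$

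Let $\mu$, $\Pi_t$ and $\mathcal L$ be the stationary density, semigroup and $L^2(\mu)$ generator of the current policy. We assume that $\ell\in L^2(\mu)$, that the features lie in the domain of $\mathcal L$, and that for a known $\theta>0$,

$$\|\Pi_t\phi\|\le e^{-\theta t}\|\phi\|.\tag{19}$$

Then $v=\int_0^\infty\Pi_t\ell\,dt$ solves $-\mathcal Lv=\ell$ modulo constants. The auxiliary features are $\mathbf g=-\mathcal L\mathbf f$, and the Fisher product on the domain of $\mathcal L$ is

$$\langle\phi,\psi\rangle_G=-\langle\mathcal L\phi,\psi\rangle-\langle\phi,\mathcal L\psi\rangle.$$

For sufficiently regular functions this equals $\int\mu\,\nabla\phi^{\mathsf T}CC^{\mathsf T}\nabla\psi$. The gradient formula of [15] is again (4), and we use it to define improving estimates.

The model supplies an approximation $\widehat{\mathbf g}$ such that, for a known finite $\eta>0$,

$$\|\mathbf d^{\mathsf T}(\widehat{\mathbf g}-\mathbf g)\|\le\eta\,\|\mathbf d^{\mathsf T}\mathbf f\|_G\quad\text{for all }\mathbf d.\tag{20}$$

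Put $s^2\triangleq\eta^2/(\eta^2+2\theta)$. For $\phi=\mathbf d^{\mathsf T}\mathbf f$, define

$$b(\phi,\psi)\triangleq(1-s^2)\Big(\langle\mathbf d^{\mathsf T}(\widehat{\mathbf g}+\eta^2\mathbf f),\psi\rangle-\langle\phi,\mathcal L\psi\rangle\Big).\tag{21}$$

The equation $b(\mathbf f,v-\widehat{\mathbf r}^{\mathsf T}\mathbf f)=0$ is determined by the covariances of the record $(\ell,\mathbf f,\widehat{\mathbf g})$. Indeed $-\mathcal Lv=\ell$, products with $v$ are integrals of lagged covariances with $\ell$, and $\langle\mathbf f,\mathcal L\mathbf f^{\mathsf T}\rangle$ is the right derivative at lag zero of the autocovariance of $\mathbf f$.

Differentiating (19) at $t=0$ shows that $B\triangleq\langle\cdot,\cdot\rangle_G-2\theta\langle\cdot,\cdot\rangle$ is positive semidefinite. Let $\xi=\mathbf d^{\mathsf T}(\widehat{\mathbf g}-\mathbf g)$. Since $(1-s^2)\eta^2=2\theta s^2$,

$$\langle\phi,\psi\rangle_G-b(\phi,\psi)=s^2B(\phi,\psi)-(1-s^2)\langle\xi,\psi\rangle.$$

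The magnitude of this expression is at most $\|\phi\|_G\big(s^2\sqrt{B(\psi,\psi)}+(1-s^2)\eta\|\psi\|\big)$. By convexity, the squared bracket is at most

$$s^2B(\psi,\psi)+(1-s^2)\eta^2\|\psi\|^2=s^2\|\psi\|_G^2.$$

So (8) holds and Lemma 1 applies.

### 3.2 A matching linear-Gaussian example

Take $\Omega>\theta$, and set $\Lambda=\eta^2+2\theta$ and $\beta=\sqrt{2(\Omega-\theta)}$. In $\mathbb R^3$, let

$$\mathbf a(\mathbf x)=-J\mathbf x,\qquad CC^{\mathsf T}=J+J^{\mathsf T},\qquad J=\begin{pmatrix}\Omega&0&\beta\eta\\0&\Omega&-\beta\sqrt\Lambda\\0&0&\Lambda\end{pmatrix}.$$

The upper-left $2\times2$ block of $J+J^{\mathsf T}-2\theta I$ is $\beta^2I$, and its Schur complement is $2\Lambda-2\theta-\eta^2-\Lambda=0$. Thus $CC^{\mathsf T}\succeq2\theta I$. At $\mathbf w=0$ the stationary density is $\mathcal N(0,I)$, and the Gaussian Poincaré inequality $\|\phi\|^2\le\int\mu|\nabla\phi|^2$ gives (19).

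Let $f=x_1$, $q=\pm x_2$ and $\widehat g=\Omega x_1$. Then

$$g=\Omega x_1+\beta\eta x_3,\qquad v=\pm\frac1\Omega\Big(x_2+\frac{\beta}{\sqrt\Lambda}x_3\Big),$$

$$\|f\|_G^2=2\Omega,\qquad\|v\|_G^2=\frac2\Omega,\qquad\langle f,v\rangle_G=\pm2\Big(1-\frac\theta\Omega\Big)s.$$

Condition (20) holds because $\beta^2<2\Omega$. The alignment $\kappa=(1-\theta/\Omega)s$ tends to $s$ as $\Omega\to\infty$.

The state covariance at lag $t\ge0$ is $e^{-Jt}$, whose upper-left block is $e^{-\Omega t}I$. Hence $x_1(\cdot)$ and $x_2(\cdot)$ are independent centered Gaussian processes, and the entire record has the same law for both signs. The last step in the proof of Lemma 2 therefore applies.

Here the ratio measures excess cost without approximation. For any control with a stationary regime and finite second moments, the mean drift of $v$ vanishes, so $\mathbb Eq=\mathbb E\,\nabla v^{\mathsf T}C\mathbf u$. Completing the square gives

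$$c=\tfrac12\mathbb E|\mathbf u+C^{\mathsf T}\nabla v|^2-\tfrac12\|v\|_G^2.$$

Since $\nabla v$ and $\nabla f$ are constant, $c(w)-c^*=\frac12\|v-wf\|_G^2$ for every $w$. We conclude with

**Theorem 3.** *Under the assumptions of Section 3.1, the estimator defined by (21) has*

$$R\le1+\frac{\eta^2}{2\theta},\tag{22}$$

*and it is improving whenever $\kappa>s=\eta/\sqrt{\eta^2+2\theta}$.*

*Conversely, for every $s'\in(0,s)$ there are two admissible three-dimensional linear-Gaussian problems with $\kappa>s'$ and the following property. Any estimator that sees only the record $(\ell,f,\widehat g)$, even for infinite time, has mean ratio at least $1/(1-s'^2)$ over the two problems, and is improving with mean probability at most $1/2$. On these problems $R$ is exactly the excess cost of the returned policy divided by that of the best policy in the class.*

In the example $\widehat g$ is a multiple of $f$, so it carries no additional information. Letting $\eta$ grow shows that no estimator based only on features and costs has a finite worst-case ratio, whatever the value of $\theta$.

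## 4 Summary

We found the exact worst-case limits of compatible cost-to-go approximation when the model is imperfect or the trajectories are short. An imperfect model is best used by shrinking its predictions, which moves the estimator from the compatible fit of [15] to least squares. With short trajectories the best estimators use the tapered weights (14). Restricting them to the Bellman error and its gradient roughly squares the loss.

These results concern one update computed from the data of one policy. They do not restrict methods that experiment with several policies and compare average costs, or methods that sample densely enough to learn the dynamics. The upper bounds describe bias and leave sampling variance aside. We have not determined the threshold when model error and short trajectories occur together.
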